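# Global Optimization with Ordinal Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy global optimization with a model family that need not contain the objective or approximate its values. We assume instead that one model *ranks* points quantitatively. Its maximizers are optimal, and whenever it predicts that a move closes a fraction $\theta\ge\rho$ of the optimality gap, the move closes at least a fraction $\theta/\kappa$ of the true gap.

For every finite family $\mathcal W$ we obtain expected regret $\tilde O(\kappa^{3/2}D^{3/4}\sqrt{T\log|\mathcal W|})$ when $\rho\le1/(32\sqrt D)$. Here $D$ is the size of the largest multi-armed bandit that the family can imitate. The objective and the feasible set may change adversarially, provided the same model ranks them. Consequently, if a finite family with a free affine output layer admits regret $A\sqrt T$ on every feasible set under realizability, then ranking with $\rho\le1/(800A)$ suffices for regret $\tilde O(\kappa^{3/2}A^{3/2}\sqrt{T\log|\mathcal W|})$. The exponent of $A$ is optimal, and the condition on $\rho$ is necessary up to a logarithmic factor.

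## 1. Introduction

A learner wants to maximize an unknown function $f:\mathcal X\to[0,1]$. In round $t$ it queries a point $x_t$ and observes

$$y_t=f(x_t)+\xi_t,$$

where $\xi_t$ is noise. Its cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

Liu and Wang (2023) proposed to guide the search with a parametric family $\{g_w:w\in\mathcal W\}$. Their algorithm GO-UCB has $\tilde O(\sqrt T)$ regret under geometric conditions and *realizability*, meaning $f=g_{w^*}$ for some $w^*$. Realizability is hard to justify for a black-box objective. Its usual relaxation, $\|f-g_{w^*}\|_\infty\le\delta$, adds at least order $\delta T$ to the worst-case regret.

The short version of their paper contains a clue that much less is needed. GO-UCB with one sigmoid unit does well on $\sin(x/4)$ over $[-2\pi,2\pi]$. The model cannot represent this function, but both are increasing, so the model can order the points correctly. We ask whether a correct ordering can replace realizability in general.

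Regression does not directly answer this question. If $f=\phi\circ g_{w^*}$ for an unknown increasing link $\phi$, estimating $f$ is a nonparametric problem. If $\phi$ changes in every round, estimating $f$ is impossible. Our approach uses *near ties*. Points with nearly equal true values must have nearly equal model values, whatever the link is. A hard instance must therefore contain many models that are each flat on a common set of points except for one peak. Such a configuration is hard even under realizability.

Our contributions are as follows.

1. We formulate *ordinal realizability* (Assumption 2), with a distortion $\kappa$ and a resolution $\rho$. It covers unknown concave increasing links, nonsmooth bi-Lipschitz increasing links, and gap-adjusted misspecification.
2. We give an algorithm, GO-Rank, with $\tilde O(\sqrt T)$ regret for every finite family when $\rho\le1/(32\sqrt D)$ (Theorem 7). For a fixed objective, a second algorithm uses a feasibility oracle and handles infinite families of finite sequential dimension (Theorem 10).
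3. We determine the worst-case price of dropping realizability. Up to logarithms and the dependence on $\kappa$, the leading constant $A$ becomes $A^{3/2}$ (Corollary 8 and Theorem 9).
4. We apply the results to linear, analytic and smooth families. For smooth families we prove an analogue of the GO-UCB guarantee under unknown bi-Lipschitz links, a density bound and quadratic growth of a ranking loss (Theorem 12).

## 2. Preliminaries

### 2.1 Notations

We work with a more general protocol. In round $t$ the environment uses the past to choose a feasible set $\mathcal X_t\subseteq\mathcal X$, which is revealed, and an objective $f_t:\mathcal X_t\to[0,1]$, which is hidden. The learner then draws $x_t\in\mathcal X_t$ and sees $y_t=f_t(x_t)+\xi_t$. The noise is conditionally $1$-sub-Gaussian. Lower bounds use $\mathcal N(0,1)$ noise.

The true gap and the gap of a model $g_w:\mathcal X\to\mathbb R$ are

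$$\Delta_t(x)=\max_{\mathcal X_t}f_t-f_t(x),\qquad G_{t,w}(x)=\max_{\mathcal X_t}g_w-g_w(x),$$

and $R_T=\sum_t\Delta_t(x_t)$. All maxima that appear are assumed to be attained. We take $T\ge4$, and $2\le|\mathcal W|<\infty$ unless stated otherwise. The letter $C$ denotes a universal constant, and $\tilde O$ hides logarithmic factors.

### 2.2 Assumptions

**Definition 1 (Ranking)** *Fix $\kappa\ge1$, $\rho\in[0,1]$ and tolerances $\tau,\varepsilon\ge0$. For nonnegative functions $G,\ell$ on the same set, $G$* ranks *$\ell$ if for all $x,x'$:*

*(a) $G(x)\le\tau$ implies $\ell(x)\le\varepsilon$;*

*(b) if $G(x')>\tau$ and $\theta\in[\rho,1]$, then*
$$G(x)\le(1-\theta)\,G(x')\quad\Longrightarrow\quad\ell(x)\le(1-\theta/\kappa)\,\ell(x').$$

The tolerances serve to absorb approximation errors, and they are zero unless mentioned. Increasing $\rho$ weakens the condition.

**Assumption 2 (Ordinal realizability)** *There is a fixed $w^*\in\mathcal W$ such that $G_{t,w^*}$ ranks $\Delta_t$ in every round. The learner knows $\kappa,\rho,\tau,\varepsilon$.*

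**Remark 3 (Examples)** If $f_t=\phi_t\circ g_{w^*}$ with $\phi_t$ nondecreasing, then $\Delta_t=\chi(G_{t,w^*})$ for a nondecreasing $\chi$ with $\chi(0)=0$.

- *Concave links.* If $\phi_t$ is concave, then $\chi$ is convex. The assumption holds with $\kappa=1$ and $\rho=0$.
- *Rough links.* If the difference quotients of $\phi_t$ lie in $[L/\kappa,L]$, then $\chi(s)-\chi((1-\theta)s)\ge\theta Ls/\kappa\ge\theta\chi(s)/\kappa$. The assumption holds with $\rho=0$.
- *Relative errors.* Suppose $G$ ranks $\ell$ with parameters $(\kappa,0)$ and $(1-\alpha)\ell\le\ell'\le\ell$. Then $G$ ranks every positive multiple of $\ell'$ with parameters $(2\kappa,2\kappa\alpha)$, because $(1-\alpha)(1-\theta/2\kappa)\ge1-\theta/\kappa$ for $\theta\ge2\kappa\alpha$. So the model may misorder points with similar gaps. In particular, gap-adjusted misspecification $|f_t-g_{w^*}|\le\alpha\Delta_t$ with $\alpha\le1/4$ gives $\kappa=2$ and $\rho=4\alpha$.
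- *The sine example.* For an increasing sigmoid unit, $\chi$ is continuous and strictly increasing, and $\chi(s)\sim cs^2$ at zero. Thus $\sup_{s>0}\chi((1-\rho)s)/\chi(s)<1$, and every $\rho>0$ admits a finite $\kappa$.

We measure a family by its ability to single out one point from others that look equal.

**Definition 4 (Needle dimension)** *A point $x$* stands out *from a finite list $Z$ if there are $w\in\mathcal W$ and $s>\tau$ with*
$$\sum_{z\in Z}\big(g_w(x)-g_w(z)-s\big)^2\le s^2/16.$$
*The* needle dimension *$D$ is the largest length of a list in which each point stands out from all the others. The* sequential needle dimension *$D'$ is the largest length of a list in which each point stands out from its predecessors.*

Clearly $1\le D\le D'$. Monotone models on a line, such as single sigmoid units, have $D\le2$. Every result below remains valid if $D$ or $D'$ is replaced by an integer upper bound.

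**Lemma 5 (Dimension bounds)** *If the models span a function space of dimension $d$, then $D\le2(d+1)$. If the models take values in $[0,1]$ and $0<\tau\le1$, then $D'\le C(d_E+1)\log(2/\tau)$, where $d_E$ is the $\tau/2$-eluder dimension of $\{g_w+c:w\in\mathcal W,\ |c|\le2\}$.*

## 3. Main Results

We first bound regret by information within one round. We then build an algorithm around this inequality and analyze its regret.

### 3.1 Information Guarantee

Fix a round and a distribution $q$ with full support on $\mathcal W$. Let $z_w$ maximize $g_w$ on the feasible set, let $\mathcal Z=\{z_w:w\in\mathcal W\}$, and let $p$ be the law of $z_w$ for $w\sim q$. Define

$$\mathcal P_w=\big\{(v,F)\in\mathbb R\times\mathbb R^{\mathcal Z}:\ 0\le F\le v\le1,\ \ G_{t,w}\text{ ranks }v-F\text{ on }\mathcal Z\big\}.$$

An element of $\mathcal P_w$ is a candidate optimal value together with candidate rewards. For fixed $w$ the ranking conditions are linear inequalities, so $\mathcal P_w$ is a nonempty polytope.

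Given one pair $(v_w,F_w)\in\mathcal P_w$ for each $w$, put

$$\bar F=\mathbb E_{w\sim q}F_w,\qquad e_w=F_w-\bar F,\qquad r_w=v_w-\mathbb E_pF_w,$$
$$\mathsf R=\mathbb E_{w\sim q}\,r_w,\qquad\mathsf I=\mathbb E_{w\sim q}\mathbb E_p\,e_w^2.$$

Thus $\mathsf R$ is the average regret that the candidates attribute to $p$, and $\mathsf I$ is their disagreement under $p$.

**Theorem 6 (Information guarantee)** *For every choice of the pairs,*
$$\mathsf R\le2\varepsilon+1/T+\sqrt{\Gamma\,\mathsf I},\tag{1}$$
*where one may take:*

*(i) $\Gamma=C\kappa^3D^{3/2}\log^2T$, if $\rho\le1/(32\sqrt D)$;*

*(ii) $\Gamma=C\kappa^3d\log^2T$, if the models lie in a function space of dimension $d\ge1$ and $\rho\le1/(32\sqrt d)$.*

### 3.2 Our Algorithm

GO-Rank samples a model and queries its maximizer. A model predicts no reward values, so it has no likelihood. The algorithm therefore assigns to the models the least favorable values that agree with their rankings, and updates against those.

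**Algorithm 1 (GO-Rank)**

*Input:* $T,\kappa,\rho,\tau,\varepsilon$, and $\Gamma$ from Theorem 6.

Set $\gamma=\frac14\sqrt{\Gamma T/\log|\mathcal W|}$ and $\eta=1/(16\gamma)$. Let $q_1$ be uniform. For $t=1,\dots,T$:

1. Form $z_w$, $p$ and $\mathcal P_w$ from $\mathcal X_t$ and $q=q_t$.
2. Choose $(v_w,F_w)_w\in\prod_w\mathcal P_w$ to maximize $\mathsf R-\gamma\mathsf I$.
3. Draw $x_t\sim p$ and observe $y_t$.
4. Set $S_{t,w}=r_w+2\gamma\,e_w(x_t)\,(y_t-F_w(x_t))$ and $q_{t+1}(w)\propto q_t(w)e^{\eta S_{t,w}}$.

Step 2 is a convex quadratic program of size polynomial in $|\mathcal W|$.

### 3.3 Regret Analysis

**Theorem 7 (Cumulative regret of GO-Rank)** *Suppose Assumption 2 holds. If $\rho\le1/(32\sqrt D)$, then*
$$\mathbb ER_T\le C\kappa^{3/2}D^{3/4}\sqrt{T\log|\mathcal W|}\,\log T+4\varepsilon T.$$
*If the models lie in a function space of dimension $d\ge1$ and $\rho\le1/(32\sqrt d)$, the same bound holds with $\sqrt d$ in place of $D^{3/4}$.*

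The needle dimension also bounds the regret of the realizable problem from below. This gives a comparison that mentions no complexity measure.

**Corollary 8 (Ranking versus realizability)** *Fix $T$ and $A\ge1$. Suppose that on every fixed feasible set, some algorithm has expected regret at most $A\sqrt T$, under $\mathcal N(0,1)$ noise, for every $[0,1]$-valued objective $ag_w+c$ with $w\in\mathcal W$, $a\ge0$ and $c\in\mathbb R$. Then under Assumption 2 with $\rho\le1/(800A)$, GO-Rank satisfies*
$$\mathbb ER_T\le C\kappa^{3/2}A^{3/2}\sqrt{T\log|\mathcal W|}\,\log T.$$

**Theorem 9 (Lower bounds)**

*(i) For every integer $B\ge2$ there is a family of $B^3$ models with the following properties for all $T\ge B^3$. The premise of Corollary 8 holds with $A=CB\log B\log T$. Every algorithm has $\mathbb ER_T\ge B^{3/2}\sqrt T/16$ on some fixed objective that satisfies Assumption 2 with $\kappa=3$ and $\rho=0$.*

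*(ii) If $6\sqrt{\log T/d}\le\rho\le1$, there is a family of $T$ linear models on $\mathbb R^d$ such that every algorithm has $\mathbb ER_T\ge T/16$ on some fixed objective that satisfies Assumption 2 with $\kappa=1$.*

By (i), neither the exponent of $A$ in Corollary 8 nor the exponent of $D$ in Theorem 7 can be lowered. By (ii), the threshold on $\rho$ is sharp up to a factor of order $\sqrt{\log T}$. The objectives in (ii) are nondecreasing functions of a model, so monotonicity with no quantitative condition is insufficient.

When the objective is fixed, enumeration of $\mathcal W$ can be replaced by a *feasibility oracle*. Given finitely many lists, this oracle returns a point that stands out from each list, or reports that none exists.

**Theorem 10 (Regret with an oracle)** *Let the objective and feasible set be fixed, and let $\mathcal W$ be possibly infinite. Suppose $D'<\infty$ and Assumption 2 holds with $\rho\le1/(32\sqrt{D'})$. Then Algorithm 2 in Appendix E satisfies*
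$$\mathbb ER_T\le C\kappa^{3/2}(D')^{5/4}\sqrt T\log T+8\varepsilon T.$$
*With probability at least $1-2/T^2$, it makes at most $C\kappa(D')^{3/2}\log^2T$ oracle calls.*

## 4. Parametric Families

Theorem 7 extends to continuous parameter classes by approximation.

**Corollary 11 (Linear and analytic families)** *Suppose Assumption 2 holds and $\Delta_t\le L\,G_{t,w^*}$ for a known $L\ge1$.*

*(i) Let $g_w(x)=\langle w,x\rangle$ with $w,x$ in the unit ball of $\mathbb R^d$, and let $\rho\le1/(64\sqrt d)$. Then some algorithm has*
$$\mathbb ER_T\le C\kappa^{3/2}d\sqrt{T\log(LdT)}\,\log T.$$

*(ii) Let $\mathcal W\subset\mathbb R^{d_w}$ be compact and let $\rho=0$. Suppose the maps $w\mapsto g_w(x)$ extend holomorphically to a common complex neighborhood of $\mathcal W$, with a common bound. Then some algorithm has $\mathbb ER_T=O(\sqrt T(\log T)^{(d_w+3)/2})$, with a constant depending on the family, $\kappa$ and $L$.*

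For constant $\kappa$, part (i) matches the $\Omega(d\sqrt T)$ lower bound for realizable linear bandits up to logarithms (Lattimore and Szepesvári, 2020, Chapter 24). Part (ii) covers sigmoid and tanh networks of any fixed architecture with bounded inputs and weights. It needs no identifiability condition.

We next treat families that are only smooth in $w$, as in Liu and Wang (2023). Let $\mathcal U$ be a known distribution on $\mathcal X$, and put $\sigma_w(x,x')=\operatorname{sgn}(g_w(x)-g_w(x'))$. The *ranking loss* is

$$\mathcal L(w)=\mathbb E_{x,x'\sim\mathcal U}\big[(g_{w^*}(x)-g_{w^*}(x'))\,(\sigma_{w^*}-\sigma_w)(x,x')\big].$$

Its integrand is nonnegative, and vanishes on the pairs that $w$ orders correctly.

**Theorem 12 (Smooth families)** *Let $\mathcal W\subset\mathbb R^{d_w}$ be finite, $\mathcal X_t=\mathcal X$, and $f_t=\phi_t\circ g_{w^*}$, where each unknown $\phi_t$ has difference quotients in $[1/\kappa,1]$. Suppose that, with known constants and for all $x$ and $w,w'\in\mathcal W$:*

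- *$|g_w(x)-g_{w'}(x)|\le C_g\|w-w'\|$;*
- *$|g_w(x)-g_{w'}(x)-\langle\nabla_wg_{w'}(x),w-w'\rangle|\le\frac{C_h}2\|w-w'\|^2$;*
- *under $\mathcal U$, the variable $g_{w^*}(x)$ has a density bounded by $C_p$;*
- *$\mathcal L(w)\ge\mu\|w-w^*\|^2$, where $\mu>0$.*

*Then sampling from $\mathcal U$, followed by GO-Rank on the linearized family, gives*
$$\mathbb ER_T\le C\left(\kappa^{3/2}\sqrt{d_w}\,\log T+\frac{\kappa C_gC_p\sqrt{C_h}\,d_w^{1/4}}{\mu}\right)\sqrt{T\log(|\mathcal W|T)}.$$

## 5. Discussion

Under Assumption 2, the $\sqrt T$ rate does not require a model that predicts function values. The results have limits. Both algorithms need bounds on the ranking parameters. Algorithm 1 enumerates the models, and the oracle of Algorithm 2 may be computationally hard. We have not shown that the dependence on $\kappa$, or the exponent $5/4$ in Theorem 10, is optimal. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

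## Appendix A. Related Work

For linear models, uniform misspecification $\delta$ costs regret of order $\delta\sqrt d\,T$ up to logarithms (Lattimore et al., 2020). Liu, Yin and Wang (2023) introduced gap-adjusted misspecification, which avoids the linear term, and Liu et al. (2025) reached relative errors of order $1/\sqrt d$. Krishnamurthy et al. (2018) allow an adversarial additive shift of a linear reward. Assumption 2 includes the last two settings. Agnostic policy learning needs no reward model, but its regret grows with the square root of the number of actions (Auer et al., 2002).

Unknown links have been studied mainly for a linear index. Kang et al. (2025), Ma and Cai (2026) and Dey et al. (2026) treat fixed links with stochastic contexts. The closest earlier result is Lattimore (2021), who obtains $\tilde O(d\sqrt T)$ regret for convex ridge losses on a convex body, with adversarial links that need not be monotone. Bakhtiari et al. (2025) and Li (2026) bound the Bayesian regret of Thompson sampling for convex ridge losses. We allow nonlinear families and arbitrary feasible sets, and we need no convexity. Malherbe et al. (2016) use ranking models for optimization with noiseless evaluations.

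The following ideas are borrowed.

- Inequality (1) is an information-ratio bound in the sense of Russo and Van Roy (2016). Its reduction to finite configurations by dyadic layers and sampling follows the pattern of Bakhtiari et al. (2025).
- Pairing points of similar value is inspired by Kane et al. (2017).
- Our dimensions are variants of the star number (Foster et al., 2021) and the dissimilarity dimension (Brukhim et al., 2023).
- Optimizing a least favorable belief draws on Lattimore and György (2021) and Xu and Zeevi (2023). The term $r_w$ resembles the bonus of Zhang (2022).
- Theorem 9(ii) adapts the construction of Du et al. (2020).
- The estimator in Theorem 12 is a version of that of Cavanagh and Sherman (1998).

## Appendix B. Auxiliary Lemmas

We use the Eckart–Young theorem: the squared Frobenius distance from a matrix to the matrices of rank at most $k$ is the sum of its squared singular values after the $k$ largest.

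**Lemma 13 (Rank)** *If each row of an $m\times m$ matrix $M$ is within Euclidean distance $1/2$ of the corresponding row of the identity, then $\operatorname{rank}M\ge3m/4$.*

**Proof** Eckart–Young gives $m-\operatorname{rank}M\le\|I-M\|_F^2\le m/4$. ∎

**Lemma 14 (Multi-armed lower bound, after Auer et al., 2002)** *Let $4\le m\le T$ and $h=\frac14\sqrt{m/T}$. Let $f_0,\dots,f_m$ be functions on $\{x_1,\dots,x_m\}$. Suppose that $f_i(x_i)-f_i(x_j)\ge h/2$ for all distinct $i,j\ge1$, and that $\sum_{i\ge1}(f_i-f_0)^2(x_j)\le4h^2$ for all $j$. Then every algorithm has $\mathbb ER_T\ge\sqrt{mT}/16$ on some $f_i$ with $i\ge1$.*

**Proof** Let $P_i$ be the law of the history under $f_i$. By the chain rule, the average of $\mathrm{KL}(P_0\|P_i)$ over $i\ge1$ is at most $2h^2T/m=1/8$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$. So the expected number of queries to $x_i$ under $P_i$ is on average at most $T/m+T/4\le T/2$. The average regret is therefore at least $hT/4$. ∎

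**Lemma 15 (Approximation)** *Suppose Assumption 2 holds with $0<\rho\le1/2$ and zero tolerances, and $\Delta_t\le LG_{t,w^*}$. If $\|\tilde g-g_{w^*}\|_\infty\le\delta$, then the gap $\tilde G$ of $\tilde g$ ranks $\Delta_t$ with parameters $(2\kappa,2\rho)$ and tolerances $\tau=4\delta/\rho$, $\varepsilon=6L\delta/\rho$.*

**Proof** Write $G=G_{t,w^*}$, so that $|G-\tilde G|\le2\delta$. If $\tilde G(x)\le\tau$, then $\Delta_t(x)\le L(\tau+2\delta)\le\varepsilon$. This is (a).

For (b), let $s=\tilde G(x')>\tau$, $\theta\ge2\rho$ and $\tilde G(x)\le(1-\theta)s$. Then $G(x')\ge s-2\delta>0$ and $\theta s/2\ge4\delta$. Hence
$$G(x)\le(1-\theta)s+2\delta\le(1-\theta/2)s-2\delta\le(1-\theta/2)G(x').$$
Now apply the ranking property of $G$ with $\theta/2$. ∎

## Appendix C. Intermediate Results of the Information Guarantee

**Lemma 16 (Near ties)** *Let $G$ rank $\ell$ with $\rho\le1/2$, and let $H>2\varepsilon$. Suppose $\ell(x)=(1+\delta)H$ and $\ell(x')=(1+\delta')H$ with $|\delta|,|\delta'|\le1/(8\kappa)$. Then $G(x)$ and $G(x')$ exceed $\tau$, are within a factor $2$ of each other, and satisfy*
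$$|G(x)-G(x')|\le\big(2\rho+4\kappa|\delta-\delta'|\big)\min\{G(x),G(x')\}.$$

**Proof** Both values of $\ell$ are at least $7H/8>\varepsilon$, so both values of $G$ exceed $\tau$. By symmetry, write $G(x)=(1-\theta)G(x')$ with $\theta\in[0,1)$. Either $\theta<\rho$, or Definition 1(b) gives
$$\theta\le\kappa\,\frac{\ell(x')-\ell(x)}{\ell(x')}\le2\kappa|\delta-\delta'|.$$
In both cases $\theta\le1/2$. Thus $G(x')\le2G(x)$ and $G(x')-G(x)\le2\theta G(x)$. ∎

Return to the setting of Section 3.1, and write $i,j$ for elements of $\mathcal W$. Put

$$G_{ij}=g_i(z_i)-g_i(z_j),\quad\ell_{ij}=v_i-F_i(z_j),\quad b_j=\bar F(z_j),\quad e_{ij}=e_i(z_j),\quad h_i=v_i-b_i.$$

Then, with expectations over independent $i,j\sim q$,

$$0\le\ell_{ij}=h_i+b_i-b_j-e_{ij},\qquad\mathsf R=\mathbb Eh_i,\qquad\mathsf I=\mathbb Ee_{ij}^2.\tag{2}$$

For nonempty $S\subseteq\mathcal W$, let $J(S)=\mathbb E[e_{ij}^2\mid i,j\in S]$. Call $S$ a *layer of height $h$* if $h\le h_i<2h$ for all $i\in S$. The next two lemmas use only $0\le F_w\le v_w\le1$.

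**Lemma 17 (Layers)** *If $J(S)\ge h^2/\Gamma_0$ for every layer $S$ of height $h>2\varepsilon$, then (1) holds with $\Gamma=4\Gamma_0\log_2^2(2T)$.*

**Proof** Let $\underline h=2\varepsilon+1/T$. The indices with $h_i<\underline h$ contribute at most $\underline h$ to $\mathsf R$. Since $h_i\le1$, the others split into at most $\log_2(2T)$ layers of heights $2^k\underline h$. For each layer $q(S)^2J(S)\le\mathsf I$, so it contributes at most $2h\,q(S)\le2\sqrt{\Gamma_0\mathsf I}$. ∎

**Lemma 18 (Localization)** *Let $S$ be a layer of height $h$ with $J(S)<h^2/16$, and let $0<\lambda\le1$. There is a nonempty $S'\subseteq S$ such that $|b_i-b_j|\le\lambda h$ on $S'$ and $J(S')\le16J(S)/\lambda$.*

**Proof** Condition $q$ on $S$, and let $b_-\le b_+$ be the lower and upper quartiles of $b_i$. If $b_+-b_->3h$, then $b_j-b_i>3h$ with probability at least $1/16$. On this event (2) gives $e_{ij}<-h$, which contradicts $J(S)<h^2/16$.

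So $[b_-,b_+]$ has length at most $3h$ and mass at least $1/2$. Partition it into at most $4/\lambda$ intervals of length at most $\lambda h$. Let $S_k$ be the corresponding nonempty subsets of $S$, with conditional masses $\pi_k$. Cauchy–Schwarz gives $\sum_k\pi_k^2\ge\lambda/16$, while $\sum_k\pi_k^2J(S_k)\le J(S)$. Hence some $S_k$ has the required bound. ∎

**Lemma 19 (From information to regret)** *Run Algorithm 1 with any nonempty closed convex sets $\mathcal P_w\subseteq\{(v,F):0\le F\le v\le1\}$. Suppose that in every round $(\max f_t,f_t|_{\mathcal Z})\in\mathcal P_{w^*}$ and (1) holds, with $\Gamma\ge1$. Then*
$$\mathbb ER_T\le8\sqrt{\Gamma T\log|\mathcal W|}+4\varepsilon T+2.$$

**Proof** If $\gamma<1/8$, the bound exceeds $T$. So assume $\gamma\ge1/8$, that is, $\eta\le1/2$. Let $\mathbb E_t$ condition on the past and on $\mathcal X_t,f_t$.

The derivative of $\mathsf I$ with respect to $F_w(x)$ is $2q_t(w)p(x)e_w(x)$. Apply first-order optimality in Step 2 along the segment from $(v_{w^*},F_{w^*})$ to $(\max f_t,f_t|_{\mathcal Z})$, and divide by $q_t(w^*)>0$. This gives
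$$\mathbb E_t\Delta_t(x_t)\le r_{w^*}+2\gamma\,\mathbb E_p[e_{w^*}(f_t-F_{w^*})]=\mathbb E_tS_{t,w^*}.\tag{3}$$

Let $N_t=\sum_wq_t(w)e^{\eta S_{t,w}}$. Since $q_{T+1}(w^*)\le1$ and $\log N_t\le N_t-1$,
$$\eta\sum_tS_{t,w^*}\le\log|\mathcal W|+\sum_t(N_t-1).\tag{4}$$

Put $\beta=2\eta\gamma=1/8$. Given $x_t$, the sub-Gaussian property bounds the expectation of $e^{\eta S_{t,w}}$ by $e^u$, where
$$u=\eta r_w+\beta e_w(f_t-F_w)+\beta^2e_w^2/2$$
and all functions are evaluated at $x_t$. We have $r_w\in[0,1]$ and $|e_w|,|f_t-F_w|\le1$. Hence $u\le1$ and $u^2\le\eta r_w+\frac52\beta^2e_w^2$.

Now use $e^u\le1+u+u^2$ and the identity $\sum_wq_t(w)e_w(f_t-F_w)=-\sum_wq_t(w)e_w^2$. Together with (1), they give
$$\mathbb E_tN_t-1\le2\eta\mathsf R-(\beta-3\beta^2)\mathsf I\le\eta(2\mathsf R-\gamma\mathsf I)\le\eta\,(4\varepsilon+2/T+\Gamma/\gamma).$$
Combining this with (3) and (4),
$$\mathbb ER_T\le16\gamma\log|\mathcal W|+\Gamma T/\gamma+4\varepsilon T+2.$$
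Substituting $\gamma$ gives the claim. ∎

## Appendix D. Missing Proofs in Main Paper

### Proof of Lemma 5

Suppose each of $x_1,\dots,x_m$ stands out from the others, with witnesses $(w_i,s_i)$. Define
$$u_i(x)=1-\big(g_{w_i}(x_i)-g_{w_i}(x)\big)/s_i.\tag{5}$$
Each row of the matrix $(u_i(x_j))$ is within $1/4$ of the corresponding row of the identity. The matrix has rank at most $d+1$, so Lemma 13 gives the first bound.

For the second bound, recall the definition of Russo and Van Roy (2013). The $\alpha$-eluder dimension is the largest length of a sequence with the following property for some $\alpha'\ge\alpha$. At each element, two functions of the class differ by more than $\alpha'$, although their Euclidean distance on the predecessors is at most $\alpha'$.

Suppose each $x_i$ stands out from its predecessors. Then $\tau<s_i\le4/3$ for $i\ge2$. Split these indices into $O(\log(2/\tau))$ groups, on each of which $s\le s_i<1.2s$ for some $s\ge\tau$. The functions $s_iu_i$ belong to the shifted class. Let $k$ be the last index of a group. For any other $i$ in that group, $s_iu_i-s_ku_k$ has norm at most $0.6s$ on the predecessors of $x_i$, and value at least $0.7s$ at $x_i$. So each group has at most $d_E+1$ elements. ∎

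### Proof of Theorem 6

Let $S$ be a layer of height $h>2\varepsilon$. By Lemma 17, it suffices to bound $J(S)$ from below. For $i\in S$, put
$$\delta_{ij}=\ell_{ij}/h_i-1=(b_i-b_j-e_{ij})/h_i.$$
We will apply Lemma 16 to model $i$ with $H=h_i$. When models are sampled, we label them by their position in the sample, so repeated draws count separately.

**Part (i).** Set $m=4D$ and $\lambda=1/(200\kappa\sqrt m)$. Suppose for a contradiction that $J(S)<\lambda^3h^2/16$.

Lemma 18 gives a set $S'$ on which $b$ varies by at most $\lambda h$, with $J(S')\le\lambda^2h^2$. Draw $m$ independent models from $q(\cdot\mid S')$. For $i\ne j$ we have $|\delta_{ij}|\le\lambda+|e_{ij}|/h$, and hence $\mathbb E\delta_{ij}^2\le4\lambda^2$.

Call $i$ *good* if $\sum_{j\ne i}\delta_{ij}^2\le8m\lambda^2$. By Markov's inequality, each $i$ is good with probability at least $1/2$. Fix an outcome with at least $2D$ good indices.

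For good $i$, the vector $(\delta_{ij})_{j\ne i}$ has norm at most $1/(70\kappa)$. Let $k\ne i$ minimize $|\delta_{ik}|$, and put $s_i=G_{ik}$. Lemma 16 gives $s_i>\tau$ and $|G_{ij}-s_i|\le(2\rho+8\kappa|\delta_{ij}|)s_i$ for all $j\ne i$. Therefore
$$\Big(\sum_{j\ne i}(G_{ij}-s_i)^2\Big)^{1/2}\le\Big(2\rho\sqrt m+\frac8{70}\Big)s_i\le\Big(\frac18+\frac8{70}\Big)s_i<\frac{s_i}4.$$
So each good point $z_i$ stands out from the other good points. There are more than $D$ of them, which is a contradiction. Lemma 17 therefore applies with $\Gamma_0=16/\lambda^3=O(\kappa^3D^{3/2})$.

**Part (ii).** Here we use a wider window and cancel the variation of $b$ by pairing. Set $m=4d$, $\lambda=1/(200\kappa)$ and $\zeta=\lambda/\sqrt m$. Suppose that $J(S)<\lambda\zeta^2h^2/16$.

Lemma 18 gives a set $S'$ on which $b$ varies by at most $\lambda h$, with $J(S')\le\zeta^2h^2$. Partition $S'$ into at most $\lceil\sqrt m\rceil\le m$ nonempty cells $S'_k$, on each of which $b$ varies by at most $\zeta h$. Let $\pi_k=q(S'_k\mid S')$.

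Draw $m$ independent pairs $(i,i')$ as follows. Choose a cell with probabilities $\pi_k$, and draw both members independently from $q$ conditioned on that cell. Each member has marginal law $q(\cdot\mid S')$. For distinct pairs, this gives $\mathbb Ee_{ij}^2=\mathbb Ee_{ij'}^2\le\zeta^2h^2$. Within a pair, Cauchy–Schwarz gives
$$\mathbb E|e_{ii'}|\le\sum_k\pi_k\sqrt{J(S'_k)}\le\Big(m\sum_k\pi_k^2J(S'_k)\Big)^{1/2}\le\sqrt{mJ(S')}\le\lambda h.$$

Call $i$ *good* if
$$|e_{ii'}|\le4\lambda h\qquad\text{and}\qquad\sum_{j\ne i}(e_{ij}^2+e_{ij'}^2)\le8\lambda^2h^2.$$
Each condition fails with probability at most $1/4$. Fix an outcome with at least $2d$ good indices.

For good $i$ and $j\ne i$, the numbers $|\delta_{ii'}|,|\delta_{ij}|,|\delta_{ij'}|$ are at most $5\lambda\le1/(8\kappa)$. Moreover,
$$|\delta_{ij}-\delta_{ij'}|\le\zeta+(|e_{ij}|+|e_{ij'}|)/h.$$
So the vector $(\delta_{ij}-\delta_{ij'})_{j\ne i}$ has norm at most $\lambda+4\lambda=5\lambda$.

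By Lemma 16, $G_{ii'}>0$. On the good indices, define
$$M_{ij}=\frac{G_{ij'}-G_{ij}}{G_{ii'}}=\frac{g_i(z_j)-g_i(z_{j'})}{G_{ii'}}.$$
Then $M_{ii}=1$, and $\operatorname{rank}M\le d$ because the models lie in a space of dimension $d$. For $j\ne i$, Lemma 16 gives $G_{ij}\le2G_{ii'}$, and a second application gives
$$|M_{ij}|\le4\rho+8\kappa|\delta_{ij}-\delta_{ij'}|.$$
The off-diagonal part of each row thus has norm at most $4\rho\sqrt m+40\kappa\lambda\le1/4+1/5<1/2$. Lemma 13 gives $\operatorname{rank}M\ge3d/2$, which is a contradiction. Lemma 17 therefore applies with $\Gamma_0=16m/\lambda^3=O(\kappa^3d)$. ∎

### Proof of Theorem 7

Assumption 2 gives $(\max f_t,f_t|_{\mathcal Z})\in\mathcal P_{w^*}$. Apply Lemma 19 with $\Gamma$ from Theorem 6. ∎

### Proof of Corollary 8

If $T\le256A^2$, then $R_T\le T\le16A\sqrt T$. So assume $T>256A^2$. It suffices to show that $D\le513A^2$, since then $\rho\le1/(32\sqrt D)$ and Theorem 7 applies. We may assume $D\ge8$.

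Take $D$ points that each stand out from the others, and define $u_i$ by (5). Then $\sum_i\sum_{j\ne i}u_i(x_j)^2\le D/16$. So at least half of the indices $j$ satisfy $\sum_{i\ne j}u_i(x_j)^2\le1/8$.

Keep $m=\min\{\lfloor D/2\rfloor,T\}$ of these points as the feasible set. With $h$ as in Lemma 14, let $f_0=1/2$ and $f_i=1/2+hu_i$. Each $f_i$ with $i\ge1$ is a $[0,1]$-valued positive affine image of a model, and the hypotheses of Lemma 14 hold. Hence $\sqrt{mT}/16\le A\sqrt T$, that is, $m\le256A^2$. Since $T>256A^2$, this gives $\lfloor D/2\rfloor\le256A^2$. ∎

### Proof of Theorem 9

**Part (i): the family.** Let $r=\lceil65\log(9B)\rceil$. We claim that some $\Xi\in\{\pm1\}^{B\times B}$ has all its $r\times r$ submatrices of operator norm at most $r/2$.

Choose the signs independently and uniformly. The norm of a submatrix $M$ is at most $2\max u^\top Mu'$, where $u,u'$ range over a $1/4$-net of the sphere of size at most $9^r$. By Hoeffding's inequality and a union bound, the claim fails with probability at most $(9B)^{2r}e^{-r^2/32}<1$. For such a $\Xi$, Eckart–Young shows that

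$$\text{every }r\times r\text{ submatrix has squared Frobenius distance at least }r^2/4\text{ from the matrices of rank at most }3.\tag{6}$$

Let $\mathcal X=\mathcal W$ consist of $B$ blocks of $B^2$ points each. For $w$ in block $k$, set $g_w(w)=2$, and set
$$g_w(x)=(l+\Xi_{kl}/4)/B\qquad\text{for }x\ne w\text{ in block }l.$$
We call $w$ the *peak* of $g_w$. The values of $g_w$ away from the peak encode the block $k$, but their order does not.

**Ranking is hard.** Let $h=\frac14\sqrt{B^3/T}$. Let $\phi_k$ be the piecewise linear map that sends $(l+\Xi_{kl}/4)/B$ to $hl/B$ for each $l$, and sends $2$ to $2h$. Its slopes lie in $[2h/3,2h]$. By Remark 3, $f_w=\phi_k\circ g_w$ satisfies Assumption 2 with $\kappa=3$ and $\rho=0$.

Let $f_0$ equal $hl/B$ on block $l$. Then $f_w=f_0$ except at $w$, where $f_w(w)=2h$. Lemma 14 with $m=B^3$ gives the lower bound.

**Realizability is easier.** On any feasible set, run Algorithm 1 with
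$$\mathcal P_w=\{(v,F):0\le F\le v\le1,\ v-F=aG_{t,w}\text{ for some }a\ge0\}.$$
Break ties in the choice of $z_w$ by a fixed order on $\mathcal X$. All models whose peak is infeasible then share the same $z_w$.

Put $m=600B^2r$. We show that every layer satisfies $J(S)\ge h^2/(16m)$. Lemmas 17 and 19, with $\varepsilon=0$, then give the stated value of $A$.

Suppose a layer violates this bound, and draw $2m$ independent models from it. By Markov's inequality, some outcome contains $m$ indices with
$$\sum_{j\ne i}e_{ij}^2\le h^2/4.\tag{7}$$
Keep only these indices. Their points $z_i$ are distinct, since $z_i=z_j$ would give $e_{ij}=h_i\ge h$. So $z_i$ is the peak of model $i$ for all but at most one $i$.

Write $\ell_{ij}=a_iG_{ij}$, and let $j_0$ minimize $b_j$. For $i\ne j_0$, (2) and (7) give $\ell_{ij_0}\ge h/2$. Since $G_{ij_0}\le2$, it follows that $a_i\ge h/4$.

Thus at least $m-2\ge B^2r$ indices have $a_i\ge h/4$ and $z_i$ at the peak. Choose $r$ of them from distinct blocks as *rows*. From the other $m-r$ indices, repeatedly remove a group of $r$ *columns* whose points lie in distinct blocks. This is possible while $B^2r$ indices remain, so it yields at least $598B^2$ disjoint groups.

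For a row $i$ in block $k$ and a column $j$ with $z_j$ in block $l$,
$$\frac{4B}{a_i}\,e_{ij}=\Xi_{kl}+4l+\frac{4B(v_i-2a_i)}{a_i}-\frac{4B}{a_i}\,b_j.$$
The last three terms form a matrix of rank at most $3$. By (6) and $a_i\ge h/4$, each group contributes at least $h^2r^2/(1024B^2)$ to $\sum e_{ij}^2$. The total over all groups exceeds $h^2r^2/2$. By (7) it is at most $h^2r/4$, which is a contradiction.

**Part (ii).** Draw $x_1,\dots,x_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some pair has $|\langle x_i,x_j\rangle|>\rho/3$ is less than $T^2e^{-\rho^2d/18}\le1$. Fix an outcome with no such pair, and use these points as the feasible set.

Let $g_i(x)=\langle x_i,x\rangle$ and $f_i=\frac14\mathbf 1\{x=x_i\}$. The nonzero gaps of $g_i$ lie in $[1-\rho/3,1+\rho/3]$, so the ratio of any two exceeds $1-\rho$. The premise of Definition 1(b) can therefore hold only for $x=x_i$, where the true gap is zero. Thus Assumption 2 holds with $\kappa=1$. Apply Lemma 14 with $m=T$ and $f_0=0$. ∎

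### Proof of Corollary 11

(i) Take a $\delta$-net of the unit ball with $\delta=1/(LT\sqrt d)$ and at most $(3/\delta)^d$ elements. Apply Lemma 15 with $\rho=1/(64\sqrt d)$. The net then satisfies Assumption 2 with parameters $(2\kappa,1/(32\sqrt d))$ and $\varepsilon=384/T$. The second bound of Theorem 7 gives the claim.

(ii) Cover $\mathcal W$ by finitely many polydiscs with real centers whose doubles lie in the complex neighborhood. By Cauchy's estimates, Taylor polynomials in $w$ of degree $O(\log T)$ approximate $g_w$ on each polydisc within $T^{-2}$, uniformly in $x$. Their coefficients are functions of $x$ that span a space of dimension $d=O(\log^{d_w}T)$.

The same estimates show that $g_w$ is uniformly Lipschitz on each polydisc. Discretizing $w$ therefore gives $T^{O(1)}$ functions in this space, one of which is within $2T^{-2}$ of $g_{w^*}$. Apply Lemma 15 with $\rho=1/(64\sqrt d)$, and then the second bound of Theorem 7. ∎

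### Proof of Theorem 12

**Phase I.** Query $n$ independent points from $\mathcal U$. Let $\psi_w(x)=\mathbb E_{x'\sim\mathcal U}\,\sigma_w(x,x')$, and choose
$$\hat w\in\operatorname*{argmax}_{w\in\mathcal W}\sum_{t\le n}y_t\psi_w(x_t).$$

The antisymmetry of $\sigma_w$ and the lower bound on the slopes of $\phi_t$ give
$$\mathbb E_t[y_t(\psi_{w^*}-\psi_w)(x_t)]=\tfrac12\,\mathbb E_{x,x'}\big[(f_t(x)-f_t(x'))(\sigma_{w^*}-\sigma_w)(x,x')\big]\ge\frac{\mathcal L(w)}{2\kappa}.$$

The two signs can differ only if $|g_{w^*}(x)-g_{w^*}(x')|\le2C_g\|w-w^*\|$. By the density bound,
$$\|\psi_{w^*}-\psi_w\|_\infty\le M_w:=8C_gC_p\|w-w^*\|.$$
After centering, the terms $y_t(\psi_{w^*}-\psi_w)(x_t)$ are thus conditionally sub-Gaussian with variance proxy $2M_w^2$.

Let $\iota=\log(|\mathcal W|T)$. With probability at least $1-1/T$, for all $w$,
$$\sum_{t\le n}y_t(\psi_{w^*}-\psi_w)(x_t)\ge\frac{n\mu\|w-w^*\|^2}{2\kappa}-2M_w\sqrt{n\iota}.$$
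The left side is nonpositive at $\hat w$. Hence $\|\hat w-w^*\|\le K\sqrt{\iota/n}$, where $K=32\kappa C_gC_p/\mu$.

**Phase II.** Run GO-Rank on the models $\tilde g_w=g_{\hat w}+\langle\nabla_wg_{\hat w},w-\hat w\rangle$. They lie in a space of dimension at most $d=d_w+1$. On the event above,
$$\|\tilde g_{w^*}-g_{w^*}\|_\infty\le\delta:=C_hK^2\iota/(2n).$$
Remark 3 and Lemma 15, with $L=1$ and $\rho=1/(64\sqrt d)$, give Assumption 2 for these models with $\varepsilon=384\sqrt d\,\delta$. By Theorem 7,
$$\mathbb ER_T\le n+1+C\kappa^{3/2}\sqrt{dT\log|\mathcal W|}\,\log T+C\,T\sqrt d\,C_hK^2\iota/n.$$
Take $n=1+\lfloor Kd^{1/4}\sqrt{C_hT\iota}\rfloor$. If $n\ge T$, the claim follows from $R_T\le T\le n$. ∎

## Appendix E. Optimization with a Feasibility Oracle

Let $f$ be the fixed objective and $f^*=\max f$. The algorithm sorts the queried points into bins of nearly equal value. It then asks the oracle for a point that stands out from every bin.

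**Algorithm 2**

Set
$$\lambda=\frac1{200\kappa\sqrt{D'}},\qquad c_n=\sqrt{\frac{8\log T}n},\qquad h_*=2\varepsilon+\sqrt{\frac{D'}{\lambda^3T}}\,\log T.$$
Start with $[v_-,v_+]=[0,1]$ and an arbitrary incumbent point. Stop after $T$ queries.

1. Put $h=(v_+-v_-)/4$ and $u=v_+-h$. If $h\le h_*$, query the incumbent in all remaining rounds. Otherwise begin a phase with all bins empty.
2. Ask for a point $x$ that stands out from every nonempty bin. If there is none, set $v_+=u$ and go to Step 1.
3. Query $x$ repeatedly. After $n$ queries, let $\hat a$ be $u$ minus their average. Stop when $c_n\le\lambda\max\{\hat a,h\}$.
4. If $\hat a\le h$, make $x$ the incumbent, increase $v_-$ by $h$, and go to Step 1. Otherwise append $x$ to bin $\lfloor\log_{1+\lambda}(\hat a/h)\rfloor$ and go to Step 2.

### Proof of Theorem 10

With probability at least $1-2/T^2$, the noise average over every interval of $n$ consecutive rounds is at most $c_n$ in absolute value, for every $n$. We work on this event, since its complement adds at most $2/T$ to the expected regret. Write $a(x)=u-f(x)$. Each bin holds at most $D'$ points, because each of its points stands out from its predecessors.

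**Correctness.** We show that $f^*\le v_+$ and that the incumbent has value at least $v_-$ at all times. An update in Step 4 preserves this, because $a(x)\le2h$ there, and so $f(x)\ge u-2h=v_-+h$.

For Step 2, it suffices to show that the oracle finds a point whenever $f^*\ge u$. Consider a nonempty bin $k$. Put $A_k=h(1+\lambda)^k$ and $H=f^*-u+A_k$, so that $H\ge A_k>2\varepsilon$. Every $z$ in the bin has $|a(z)-A_k|\le3\lambda A_k$. Its true gap is therefore $(1+\delta_z)H$ with $|\delta_z|\le3\lambda$.

Let $G$ be the gap of $g_{w^*}$, and let $s=G(z_0)$ for some $z_0$ in the bin. By Lemma 16, $s>\tau$ and
$$\Big(\sum_z(G(z)-s)^2\Big)^{1/2}\le\sqrt{D'}\,(2\rho+24\kappa\lambda)\,s\le\Big(\frac1{16}+\frac{24}{200}\Big)s<\frac s4.$$
So a maximizer of $g_{w^*}$ stands out from every bin.

**Cost.** A binned point has $\hat a\le1/(1-\lambda)\le2$, and $h>h_*\ge T^{-1/2}$. A phase therefore uses $O(\lambda^{-1}\log T)$ bins and $O(D'\lambda^{-1}\log T)$ oracle calls.

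Step 3 stops at the latest when $c_n\le\frac\lambda2\max\{a(x),h\}$. Each of its queries has regret at most $v_+-f(x)\le2\max\{a(x),h\}$. So each visit to Step 3 costs regret $O(\log T/(\lambda^2h))$.

Each phase multiplies $h$ by $3/4$. There are thus $O(\log T)$ phases, which gives the bound on oracle calls. Summing a geometric series, their total regret is $O(D'\log^2T/(\lambda^3h_*))$. The final incumbent has gap at most $4h_*$, and adds regret at most $4h_*T$. Substituting $h_*$ and $\lambda$ gives the theorem. ∎
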